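# Weber Correspondence Analysis in Higher Dimensions: The $(p+1)$-Point Property

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A non-negative $n\times m$ matrix $W=\{w_{ij}\}$ defines a weighted bipartite graph whose vertices are the rows and the columns. A drawing of this graph places row $i$ at a point $x_i\in\mathbb R^p$ and column $j$ at a point $y_j\in\mathbb R^p$. Correspondence analysis chooses the drawing with the smallest weighted sum of squared edge lengths [Gifi, 1990]. *Weber Correspondence Analysis* (WCA), which goes back to Heiser [1987], leaves out the squares and minimizes

$$\sigma(X,Y)=\sum_{i=1}^n\sum_{j=1}^m w_{ij}\|x_i-y_j\|.$$

The row points are centered and satisfy $X'X=I$. Of particular interest is the *indicator case*. There the rows are objects measured on $M$ categorical variables, the columns are the categories, and $w_{ij}$ is one or zero according as object $i$ is in category $j$ or not.

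De Leeuw and Michailidis [2003] proved that for $p=1$ the minimum is attained by a drawing with only two distinct points. For $p>1$ they observed $p+1$ distinct points in all their examples, and left open whether this *$(p+1)$-point property* always holds. Further numerical evidence for it is in Michailidis and de Leeuw [2005]. Unsquared distances have also been used to produce clusters in graph embeddings by Nie et al. [2011]. If the dimensions are computed one after another, the number of distinct values in each dimension can be bounded [de Leeuw and Michailidis, 2003, Section 7; Yang et al., 2019], but those arguments do not apply to the simultaneous problem.

In this paper we settle the question and show what replaces the two-point theorem.

- For every $W$ and every $p<n$, some $(p+1)$-point drawing has loss at most $300$ times the minimum (Theorem 5). The factor depends neither on the dimension nor on the data.
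- The property holds exactly if $\gamma>4/\sqrt N+10p/N$, and we then find all minimizers (Theorem 8). In the indicator case $N$ is the smallest category frequency and $1-\gamma$ is the largest non-trivial eigenvalue of multiple correspondence analysis. Neither term in the condition can be reduced by more than a constant factor.
- For every $p\ge2$ the property fails in general, even in the indicator case. Minimizers can have arbitrarily many distinct row points, and the factor $300$ cannot be replaced by any number below $\sqrt{2p/(p+1)}$ (Theorem 11).

The first result resembles the higher-order Cheeger inequalities, which turn an orthonormal embedding into many sets with small boundaries [Louis et al., 2012; Lee et al., 2014; see also Li, 2026]. Those inequalities compare squared distances with conductance, and they necessarily lose a factor that grows with the number of sets. A closer analogue is due to Grigor'yan and Yau [2003], who pass from isoperimetric bounds on the first eigenvalue to bounds on all eigenvalues. Our proof borrows the greedy choice of radii from Mettu and Plaxton [2003], and combines it with a Vitali covering and the co-area inequality.

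## 2. Problem Formulation

Let $1\le p<n$, and write $u$ for a vector of ones. We call $X$, and the drawing $(X,Y)$, *normalized* if $u'X=0$ and $X'X=I$. Problem $\mathcal P$ is to minimize $\sigma$ over the normalized drawings. Projecting the $y_j$ on the convex hull of the $x_i$ does not increase the loss, so the minimum $\sigma_\star$ is attained.

A normalized $X$ has at least $p+1$ distinct rows. An *allocation* is a normalized drawing in which $X$ has exactly $p+1$ distinct rows and every $y_j$ equals one of them. Let $\sigma_\circ$ be the smallest loss of an allocation. The $(p+1)$-point property says that $\sigma_\circ=\sigma_\star$.

**Lemma 1.** *Partition the rows into $p+1$ classes of sizes $n_0,\dots,n_p\ge1$. There is a normalized $X$ that is constant on the classes, and it is unique up to an orthogonal transformation. The distance between the points of classes $a\ne b$ is $\sqrt{1/n_a+1/n_b}$.*

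*Proof.* Let $G$ be the indicator matrix of the partition. The vectors in its column space that are orthogonal to $u$ form a space of dimension $p$, and the admissible $X$ are the orthonormal bases of this space. Thus $XX'=G(G'G)^{-1}G'-uu'/n$, which gives the distances. □

Computing $\sigma_\circ$ is therefore a combinatorial problem. We partition the vertices into $p+1$ classes, each containing a row, and pay $w_{ij}\sqrt{1/n_a+1/n_b}$ for each edge joining different classes $a$ and $b$.

## 3. Approximate $(p+1)$-point result

Fix a normalized drawing with loss $\sigma$. For a set $S$ of vertices, $|S|$ is the number of **rows** in $S$, and $\partial S$ is the total weight of the edges with exactly one end in $S$. If $|S|>0$ we put $\phi(S)=\partial S/\sqrt{|S|}$. We write $B(z,s)$ for the set of vertices drawn at distance at most $s$ from $z$.

**Lemma 2.** *If the open Euclidean balls with centers $z_a$ and radii $R_a$ are pairwise disjoint, then*

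$$\sum_a\int_0^{R_a}\partial B(z_a,s)\,ds\le\sigma .$$

*Proof.* Draw an edge as a line segment. If it has exactly one end in $B(z_a,s)$, with $s<R_a$, then the function $\|\cdot-z_a\|$ takes the value $s$ on the part of the segment inside ball $a$. This function is 1-Lipschitz, so the measure of the set of such $s$ is at most the length of that part. The parts are disjoint. Multiply by the weight of the edge and sum. □

**Lemma 3.** *For any points $z_1,\dots,z_k$, with $k\ge1$,*

$$\sum_{i=1}^n\min_c\|x_i-z_c\|^2\ge p+1-k .$$

*Proof.* Let $P$ project on the orthogonal complement of the span of the differences $z_c-z_1$. Its rank is at least $p+1-k$, and it maps all $z_c$ to one point $z$. The sum is at least $\sum_i\|Px_i-z\|^2\ge\sum_i\|Px_i\|^2=\operatorname{rank}P$. □

We need exactly $p+1$ disjoint sets with small boundaries, and we collect them in two stages. Let $\epsilon=1/\sqrt{72}$. For each row $i$, let $\rho_i>0$ be the smallest $s$ such that $s^2|B(x_i,s)|\ge\epsilon^2$. By monotonicity,

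$$|B(x_i,s)|\le\epsilon^2/\rho_i^2\le|B(x_i,\rho_i)|\qquad(0\le s<\rho_i).\tag{1}$$

Go through the rows in order of non-decreasing $\rho_i$, and keep row $i$ if $\|x_i-x_c\|\ge4\rho_i$ for every row $c$ kept earlier. Let $C$ be the set of kept rows and $k\ge1$ their number. Then

$$\|x_c-x_{c'}\|\ge4\max(\rho_c,\rho_{c'})\quad\text{for distinct }c,c'\in C,\tag{2}$$

and

$$\text{for every row } i \text{ there is a } c\in C \text{ with } \rho_c\le\rho_i \text{ and } \|x_i-x_c\|<4\rho_i.\tag{3}$$

For $c\in C$, the set $K_c$ of rows in $B(x_c,\rho_c)$ is called the *core* of $c$. Among the sets $B(x_c,s)$ with $\rho_c\le s<2\rho_c$, let $A_c$ be one with the smallest boundary weight. By (2) the open balls with centers $x_c$ and radii $2\rho_c$ are disjoint. Hence the $A_c$ are disjoint, and Lemma 2 gives

$$\sum_{c\in C}\rho_c\,\partial A_c\le\sigma.\tag{4}$$

If $k\le p$, the second stage supplies the missing sets.

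**Lemma 4.** *Suppose $k\le p$. There are $p+1-k$ disjoint vertex sets $L_b$, $b\in E$, each containing a row, such that*

1. $\sum_{b\in E}\phi(L_b)\le8\sigma/\epsilon$;
2. *their union contains at most two thirds of the rows of each core;*
3. *if $L_b$ meets $A_c$, then $|L_b|\le\frac{81}{16}|K_c|$.*

*Proof.* We first move the centers. Among the balls that are centered at a row of $K_c$ and contain more than half of $K_c$, take one of smallest radius, and call its center $z_c$. Thus $\|z_c-x_c\|\le\rho_c$. If some $B(v,s)$ contains more than half of $K_c$, then this smallest radius is at most $2s$, and the two balls have a row in common. Therefore

$$B(v,s)\text{ contains more than half of }K_c\ \Longrightarrow\ \|v-z_c\|\le3s.\tag{5}$$

Put $\delta_i=\min_c\|x_i-z_c\|$ and $h_i=\delta_i/5$. By (3) we have $h_i<\rho_i$.

Next we find a large supply of sets. For each row with $\delta_i>0$ define

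$$t_i=\inf\{s>0:\ |B(x_i,s)|\le\epsilon^2s^2/h_i^4\},\qquad\theta_i=t_i^2/h_i^2 .$$

The inequality in braces fails for small $s$, and by (1) it holds at $s=h_i$. Thus $0<t_i\le h_i$ and $0<\theta_i\le1$. By monotonicity the inequality also holds at $s=t_i$.

Go through these rows in order of non-increasing $t_i$, and keep row $i$ if $\|x_i-x_b\|>t_b$ for every row $b$ kept earlier. Call the resulting set $D$. The sets $B(x_b,t_b)$, $b\in D$, cover all rows with $\delta_i>0$. A row in $B(x_b,t_b)$ has $\delta_i\le\delta_b+t_b\le6h_b$. By Lemma 3,

$$p+1-k\le\sum_i\delta_i^2\le\sum_{b\in D}36h_b^2\,\frac{\epsilon^2t_b^2}{h_b^4}=\frac12\sum_{b\in D}\theta_b.\tag{6}$$

The open balls with centers $x_b$ and radii $t_b/2$ are disjoint. Let $L_b=B(x_b,s_b)$ minimize $\phi$ over the radii $0\le s_b<t_b/2$. For $0<s<t_b$ we have $\sqrt{|B(x_b,s)|}>\epsilon s/h_b^2$, and so

$$\int_0^{t_b/2}\partial B(x_b,s)\,ds\ge\phi(L_b)\int_0^{t_b/2}\frac{\epsilon s}{h_b^2}\,ds=\frac\epsilon8\,\theta_b\,\phi(L_b).$$

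Lemma 2 now gives

$$\sum_{b\in D}\theta_b\,\phi(L_b)\le8\sigma/\epsilon.\tag{7}$$

Note also that $s_b<\delta_b/10<\rho_b/2$.

We check the third assertion for every $b\in D$. Suppose $L_b$ meets $A_c$, and let $c'$ be given by (3) for row $b$. If $c'=c$, then $\rho_c\le\rho_b$. Otherwise, by (2),

$$4\rho_c\le\|x_c-x_{c'}\|\le2\rho_c+\tfrac12\rho_b+4\rho_b .$$

In both cases $\rho_c\le\frac94\rho_b$, and (1) gives $|L_b|\le\epsilon^2/\rho_b^2\le\frac{81}{16}|K_c|$.

It remains to select $E$. Since $3s_b<\delta_b$, (5) shows that no $L_b$ contains more than half of a core. If $L_b$ meets $K_c$, then $10s_b<\delta_b\le2\rho_c+s_b$. All of $L_b$ then lies within distance $\rho_c+2s_b<2\rho_c$ of $x_c$, so $L_b$ meets no other core.

For a given core, the fractions of it contained in the various $L_b$ are at most $1/2$ each and sum to at most one. They can be split into two groups, each with sum at most $2/3$. Indeed, put them in the first group in decreasing order until its sum reaches $1/3$ or none are left, and put the rest in the second group. Do this for every core, and assign the $L_b$ that meet no core arbitrarily. This splits $D$ into two parts, each satisfying the second assertion.

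By (6), one part $D'$ has $\sum_{b\in D'}\theta_b\ge p+1-k$. As $\theta_b\le1$, it has at least $p+1-k$ members. Let $E$ consist of the $p+1-k$ members with the smallest $\phi(L_b)$, and let $\phi^*$ be the largest of these values. Then

$$\sum_{E}(1-\theta_b)\phi(L_b)\le\phi^*\sum_E(1-\theta_b)\le\phi^*\sum_{D'\setminus E}\theta_b\le\sum_{D'\setminus E}\theta_b\phi(L_b).$$

Together with (7), this proves the first assertion. □

**Theorem 5.** *For every non-negative $W$ and every $1\le p<n$,*

$$\sigma_\star\le\sigma_\circ\le300\,\sigma_\star .$$

*Proof.* Apply the construction above to a minimizer. If $k\ge p+1$, retain any $p+1$ of the $A_c$ and let $E$ be empty. Otherwise retain all $A_c$ and take $E$ from Lemma 4. Put $A_c'=A_c\setminus\bigcup_{b\in E}L_b$. Then

$$|A_c'|\ge\tfrac13|K_c|\ge\frac{\epsilon^2}{3\rho_c^2}.$$

The $A_c'$ and the $L_b$ are $p+1$ disjoint sets, each containing a row. Enlarge one with the most rows by adding all unused vertices to it, and form the allocation of Lemma 1.

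Consider an edge between two classes. Let $S$ be the one with fewer rows, where in case of a tie we choose a class other than the enlarged one. Then $S$ is one of the original sets, and the length of the edge in the allocation is at most $\sqrt{2/|S|}$. There are three possibilities.

- $S=L_b$. The edge is counted in $\partial L_b$ and has length at most $\sqrt{2/|L_b|}$.
- $S=A_c'$ and the other end is outside $A_c$. The edge is counted in $\partial A_c$ and has length at most $\sqrt6\,\rho_c/\epsilon$.
- $S=A_c'$ and the other end is in $A_c\cap L_b$ for some $b\in E$. The edge is counted in $\partial L_b$. By Lemma 4 we have $|A_c'|\ge\frac{16}{243}|L_b|$, so its length is at most $\sqrt{(1+\frac{243}{16})/|L_b|}$.

By (4) and Lemma 4, the loss of the allocation is at most

$$\frac{\sqrt6}{\epsilon}\sum_c\rho_c\,\partial A_c+\frac{\sqrt{259}}4\sum_{b\in E}\phi(L_b)\le\sqrt{72}\,\bigl(\sqrt6+2\sqrt{259}\bigr)\sigma\le300\,\sigma .\qquad\square$$

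The proof does not use optimality. It converts any normalized drawing into an allocation whose loss is at most $300$ times as large.

## 4. Exact $(p+1)$-point result

In this section all row and column sums of $W$ are positive. Number the rows so that their sums satisfy $r_1\le\dots\le r_n$. Let $F$ be the matrix of row profiles $f_{ij}=w_{ij}/r_i$. Its column sums $c_j$ add up to $n$, and we collect them in the diagonal matrix $D_c$. Define

$$N=\min_j\frac{c_j}{\max_if_{ij}},\qquad\gamma=1-\lambda_2(D_c^{-1}F'F),$$

where $\lambda_2$ is the second largest eigenvalue, taken to be zero if $m=1$. Then $1\le N\le n$ and $0\le\gamma\le1$. In the indicator case these are the quantities described in the Introduction. Our condition is

$$\gamma>\frac4{\sqrt N}+\frac{10p}N.\tag{8}$$

The first lemma is the familiar passage from a spectral gap to cuts, and from cuts to Euclidean distances [Linial et al., 1995].

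**Lemma 6.** *Let $\bar y=\frac1n\sum_jc_jy_j$ and $\Delta=\sum_jc_j\|y_j-\bar y\|$. Then*

$$\gamma\Delta\le\sum_i\sum_{j,l}f_{ij}f_{il}\|y_j-y_l\| .$$

*Proof.* For $v\in\mathbb R^m$, the definition of $\gamma$ gives

$$\sum_i\sum_{j,l}f_{ij}f_{il}(v_j-v_l)^2=2v'(D_c-F'F)v\ge\frac\gamma n\sum_{j,l}c_jc_l(v_j-v_l)^2 .$$

For zero-one vectors the squared differences equal the absolute differences. By integrating over level sets, the inequality with absolute differences holds for all $v$. Apply it to the projections of the $y_j$ on a unit vector, and average over the unit sphere. This gives the inequality with $\|y_j-y_l\|$. Finally, $\frac1n\sum_lc_l\|y_j-y_l\|\ge\|y_j-\bar y\|$. □

Write $\mu_i=\sum_jf_{ij}\|x_i-y_j\|$, so that $\sigma=\sum_ir_i\mu_i$. Put $d=\sqrt{1+1/(n-p)}$.

**Lemma 7.** *Assume (8). For every normalized drawing and every $0\le h<p$,*

$$\sum_{i>h}\mu_i\ge(p-h)\,d .$$

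*If equality holds for $h=0$, then all $y_j$ and $n-p$ of the $x_i$ coincide.*

*Proof.* Put $p'=p-h$ and $n'=n-h$. Project the drawing on a subspace of dimension $p'$ orthogonal to $x_1,\dots,x_h$. This does not increase any $\mu_i$, and it changes nothing if $h=0$. We work with the projected drawing, in which the $n'$ rows with $i>h$ are by themselves normalized in $\mathbb R^{p'}$.

Among these rows choose a set $R$ of size $n-p$ with the smallest sum of squared distances to its own centroid. Call the centroid $g$ and the sum $\tau$. Let $T$ be the set of the other $p'$ rows with $i>h$, and let $a=\max_{i\in R}\|x_i-g\|$. Then $\|x_i-g\|\ge a$ for $i\in T$, since otherwise an exchange would reduce $\tau$.

Let $\Sigma=\sum_{i\in R}(x_i-g)(x_i-g)'$, and let $U$ be the square matrix with rows $x_i-g$, $i\in T$. Since $U'u=-n'g$, the normalization reads

$$I=\Sigma+U'Q^{-1}U,\qquad Q=\Bigl(I-\frac{uu'}{n'}\Bigr)^{-1}=I+\frac{uu'}{n-p}.$$

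In particular $0\preceq\Sigma\preceq I$. The diagonal elements of $Q$ are $d^2$, and its eigenvalues are at most $\kappa=n/(n-p)$. The matrix $Z=Q^{-1/2}U$ is square, so $I-ZZ'$ has the same eigenvalues as $I-Z'Z=\Sigma$. It follows that

$$Q-UU'=Q^{1/2}(I-ZZ')Q^{1/2}$$

is positive semi-definite, with trace at most $\kappa\tau$. Its diagonal elements are $d^2-\|x_i-g\|^2$. Hence $a\le\|x_i-g\|\le d$ for $i\in T$, and

$$\sum_{i\in T}\bigl(d-\|x_i-g\|\bigr)\le\frac{\kappa\tau}{d+a}.\tag{9}$$

Put $\mu_R=\sum_{i\in R}\mu_i$ and $z_i=\sum_jf_{ij}y_j$. Then

$$\|x_i-z_i\|\le\mu_i,\qquad\|z_i-\bar y\|\le\sum_jf_{ij}\|y_j-\bar y\|\le\Delta/N.\tag{10}$$

From $\Sigma\preceq I$ we also have

$$\Bigl\|\sum_{i\in R}f_{ij}(x_i-g)\Bigr\|^2\le\sum_if_{ij}^2\le c_j^2/N .$$

Therefore

$$\tau=\sum_{i\in R}(x_i-g)'(x_i-z_i)+\sum_j\sum_{i\in R}f_{ij}(x_i-g)'(y_j-\bar y)\le a\mu_R+\frac\Delta{\sqrt N}.$$

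Since $a\le d$ and $d\ge1$, inequality (9) yields

$$\sum_{i\in T}\|x_i-g\|\ge p'd-\kappa\Bigl(\frac{\mu_R}2+\frac\Delta{\sqrt N}\Bigr).\tag{11}$$

Let $\eta=p/N$. The vectors $z_i-\bar y$ sum to zero over all $n$ rows, and exactly $p$ rows are outside $R$. Thus (10) gives

$$(n-p)\|g-\bar y\|\le\mu_R+\eta\Delta .$$

By the triangle inequality and (10), $\mu_i\ge\|x_i-g\|-\|g-\bar y\|-\Delta/N$. Sum this over $T$, add $\mu_R$, and use (11) and $p'\le p$. We find

$$\begin{aligned}\sum_{i>h}\mu_i-p'd&\ge\mu_R-\kappa\Bigl(\frac{\mu_R}2+\frac\Delta{\sqrt N}\Bigr)-\frac{p(\mu_R+\eta\Delta)}{n-p}-\eta\Delta\\&=\kappa\Bigl[\Bigl(\frac12-\frac{2p}n\Bigr)\mu_R-\Bigl(\frac1{\sqrt N}+\eta\Bigr)\Delta\Bigr].\end{aligned}\tag{12}$$

In Lemma 6, the term for row $i$ is at most $2\mu_i$, and by (10) it is also at most $2\Delta/N$. Using the first bound on $R$ and the second on the other $p$ rows, we get $\mu_R\ge(\gamma/2-\eta)\Delta$. Now $p/n\le\eta<1/10$ and $\gamma\le1$. So the expression in square brackets is at least

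$$\Bigl[\Bigl(\frac12-2\eta\Bigr)\Bigl(\frac\gamma2-\eta\Bigr)-\frac1{\sqrt N}-\eta\Bigr]\Delta\ge\frac14\Bigl[\gamma-\frac4{\sqrt N}-10\eta\Bigr]\Delta .$$

By (8) this is non-negative. Equality in the lemma forces $\Delta=0$, and then (12) forces $\mu_R=0$. This means that all $y_j$, and all $x_i$ with $i\in R$, equal $\bar y$. □

**Theorem 8.** *Suppose $W$ has positive row and column sums and satisfies (8). Then*

$$\sigma_\star=\sigma_\circ=(r_1+\dots+r_p)\sqrt{1+\frac1{n-p}} .$$

*The minimizers are precisely the allocations in which $p$ rows with the smallest sums form classes of their own, while all other rows and all columns form a single class.*

*Proof.* With $r_0=0$, Lemma 7 gives

$$\sigma=\sum_{h=0}^{n-1}(r_{h+1}-r_h)\sum_{i>h}\mu_i\ge d\sum_{h=0}^{p-1}(r_{h+1}-r_h)(p-h)=d(r_1+\dots+r_p).$$

By Lemma 1 the allocations in the statement attain this bound.

Since $r_1>0$, any minimizer gives equality in Lemma 7 for $h=0$. So all columns and $n-p$ rows share one point. The other $p$ rows must occupy $p$ further points, because $X$ is normalized. The loss is then $d$ times the total of their row sums, and this total must be as small as possible. □

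**Corollary 9.** *Sample $n$ objects independently from a fixed distribution on the profiles of $M$ categorical variables. Suppose the bipartite graph joining the profiles of positive probability to their categories is connected and contains every category. There is a $c>0$ such that, almost surely, for all sufficiently large $n$ and all $p\le cn$, the minimizers of $\mathcal P$ are the allocations described in Theorem 8. Any $p$ objects can be the ones split off.*

*Proof.* The matrices $D_c/n$ and $F'F/n$ converge almost surely. Hence $N/n$ tends to the smallest category probability $\pi>0$, and $\gamma$ tends to a limit $\gamma_\infty$, which is positive by connectedness. Take any $c<\pi\gamma_\infty/10$. The last statement holds because all row sums equal $M$. □

For $p=1$ this proves, for such samples, the dominance of the $1:n-1$ allocation that de Leeuw and Michailidis [2003, Section 6] inferred from their examples.

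## 5. Counterexamples

### 5.1. Seven objects in the plane.

Take three variables with three categories each. The profiles $(1,1,1)$, $(2,2,2)$ and $(3,3,3)$ occur twice each, and the profile $(1,2,3)$ occurs once. Put the three pairs, together with their categories, at the vertices of a centered equilateral triangle with circumradius $1/\sqrt3$. Put the seventh object at the origin. This drawing is normalized and has loss $\sqrt3$.

Now let $X$ be normalized with three distinct rows, and let $Y$ be arbitrary. A column costs at least the distance between any two of its objects, and by Lemma 1 all non-zero distances between objects are at least $\sqrt{2/3}$. There are three cases.

- Some pair is separated. Then three columns together cost at least $3\sqrt{2/3}=\sqrt6$.
- The pairs are intact and the seventh object is alone. Then its three columns cost at least $3$.
- The pairs are intact and the seventh object joins one of them. Then the class sizes are $3,2,2$, and two columns together cost at least $2\sqrt{5/6}=\sqrt{10/3}$.

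All three bounds exceed $\sqrt3$. Every minimizer therefore has at least four distinct row points.

### 5.2. Arbitrarily many points.

Let $p\ge2$, and let $v_0,\dots,v_p$ be the vertices of a centered regular simplex with side $\sqrt2$, so that $\sum_av_av_a'=I$. Fix positive integers $b_{ha}$, for $h=1,\dots,k$ and $a=0,\dots,p$, with $\sum_ab_{ha}=M$ for all $h$. Define

$$\psi_h(\zeta)=\sum_{a=0}^pb_{ha}\|\zeta-v_a\| .$$

The $v_a$ are not collinear, so $\psi_h$ is strictly convex and has a unique minimizer $\xi_h$.

We construct indicator data $W(\ell,t)$ on $M$ variables, each with categories $0,\dots,p$. For each $a$ there is a *pure* group of $\ell$ objects, which are in category $a$ on every variable. For each $h$ there is a *mixed* group of $t$ identical objects, which are in category $a$ on exactly $b_{ha}$ variables. The graph of $W(\ell,t)$ is connected.

Given a drawing, choose in each group an object with the smallest contribution to $\sigma$. Call the chosen points $\hat x_a$ for the pure groups and $\tilde x_h$ for the mixed groups.

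**Lemma 10.** *Let $\ell\to\infty$, with $1\le t=o(\sqrt\ell)$.*

1. *For any fixed $\zeta_1,\dots,\zeta_k$ there are normalized drawings with $\sqrt\ell\,\sigma/t\to\sum_h\psi_h(\zeta_h)$. If all $\zeta_h$ are vertices of the simplex, these can be taken to be allocations.*
2. *Any sequence of normalized drawings with $\sigma=O(t/\sqrt\ell)$ has a subsequence along which, after an orthogonal transformation,*
$$\sqrt\ell\,\hat x_a\to v_a,\qquad\sqrt\ell\,\tilde x_h\to\zeta_h,\qquad\liminf\sqrt\ell\,\sigma/t\ge\sum_h\psi_h(\zeta_h)$$
*for some $\zeta_1,\dots,\zeta_k$.*
3. *For a sequence of minimizers, the second assertion applies and $\zeta_h=\xi_h$ for all $h$.*

*Proof.* Put pure group $a$ and its $M$ categories at $v_a/\sqrt\ell$, and mixed group $h$ at $\zeta_h/\sqrt\ell$. After centering we have $X'X=I+O(t/\ell)$. Normalizing the drawing thus multiplies the loss by $1+o(1)$, which proves the first assertion.

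For the second, note that $\sigma\to0$. The chosen object of pure group $a$ contributes at most $\sigma/\ell$, so its $M$ categories lie within $\sigma/\ell$ of $\hat x_a$. The distances from $\hat x_a$ to the objects of this group therefore sum to at most $2\sigma$. Since $\sum_i\|x_i\|^2=p$, it follows that all $\hat x_a$ and all $y_j$ are $O(\ell^{-1/2})$.

The norms of the mixed objects then sum to at most $\sigma+O(t/\sqrt\ell)$, which tends to zero. The chosen mixed objects contribute at most $\sigma/t$ each, so $\tilde x_h=O(\ell^{-1/2})$. The normalization now gives

$$\ell\sum_a\hat x_a\to0,\qquad\ell\sum_a\hat x_a\hat x_a'\to I .$$

Pass to a subsequence on which all $\sqrt\ell\,\hat x_a$ and $\sqrt\ell\,\tilde x_h$ converge. The limits of the former are $p+1$ normalized points, so by Lemma 1 we may take them to be the $v_a$. The lower bound follows from

$$\sigma\ge t\sum_h\sum_ab_{ha}\bigl(\|\tilde x_h-\hat x_a\|-\sigma/\ell\bigr).$$

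For minimizers, the first assertion with the points $\xi_h$ shows that $\sigma=O(t/\sqrt\ell)$ and that $\sum_h\psi_h(\zeta_h)\le\sum_h\psi_h(\xi_h)$. Uniqueness of the $\xi_h$ gives the third assertion. □

**Theorem 11.** *Let $p\ge2$.*

1. *For any points $z_1,\dots,z_k\in\mathbb R^p$ and any $\alpha>0$, there are connected indicator data such that every minimizer of $\mathcal P$, after a similarity transformation, has a row point within distance $\alpha$ of each $z_h$. In particular, no function of $p$ bounds the number of distinct row points needed to attain the minimum.*
2. *There is a sequence of connected indicator data with $\sigma_\circ/\sigma_\star\to\sqrt{2p/(p+1)}$.*

*Proof.* By translating and scaling, we may assume that the $z_h$ are interior points of the simplex. Let $\beta_{ha}>0$ be the barycentric coordinates of $z_h$. The gradient of $\sum_a\beta_{ha}\|z_h-v_a\|\,\|\zeta-v_a\|$ at $\zeta=z_h$ is $\sum_a\beta_{ha}(z_h-v_a)=0$. Thus $z_h$ is the minimizer for the positive weights $\beta_{ha}\|z_h-v_a\|$.

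The minimizer is unique and lies in the simplex, so it depends continuously on the weights. It does not change when they are rescaled. We can therefore choose positive integers $b_{ha}$, with a common sum $M$, such that $\|\xi_h-z_h\|<\alpha/2$ for all $h$. The first assertion now holds for $W(\ell,1)$ with $\ell$ large, since a sequence of exceptions would contradict Lemma 10.

For the second, take $k=1$, $M=p+1$, all $b_{1a}=1$, and $t=1$. By symmetry $\xi_1=0$, so

$$\sqrt\ell\,\sigma_\star\to\psi_1(0)=\sqrt{p(p+1)} .$$

The first part of Lemma 10 gives $\limsup\sqrt\ell\,\sigma_\circ\le\psi_1(v_0)=p\sqrt2$, so the second part applies to the best allocations. Along the resulting subsequences the $p+1$ points $\hat x_a$ are eventually distinct, and $\tilde x_1$ must be one of them. Hence $\zeta_1$ is a vertex, and $\sqrt\ell\,\sigma_\circ\to p\sqrt2$. □

### 5.3. The two terms of condition (8).

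For fixed $p\ge2$, the constant $4$ in (8) cannot be replaced by a positive function $\omega(N)$ that tends to zero. Take $k=1$ and all $b_{1a}=1$ as above, with $t=\lceil\sqrt{\ell\,\omega(\ell)}+\ell^{1/4}\rceil$. Then $N=\ell$, and by Lemma 10 every minimizer has at least $p+2$ distinct row points when $\ell$ is large.

To bound $\gamma$, observe that $v'(D_c-F'F)v$ is a sum of non-negative terms, one for each object. For $t\le\ell$ it is thus at least $t$ times the corresponding form for $W(1,1)$, which vanishes only on constant vectors. Since $c_j\le2\ell$, we get $\gamma\ge c\,t/\ell$, with $c>0$ depending only on $p$. For large $\ell$ this exceeds $\omega(N)/\sqrt N+10p/N$.

The constant $10$ cannot be replaced by a constant smaller than $2$. Let $W$ be a single column of $n=2p-1$ ones, so that $\gamma=1$ and $N=2p-1$. The modified condition then holds for large $p$. Placing $p+1$ rows at the $v_a$, and all other vertices at the origin, gives loss $p\sqrt{1+1/p}$. In an allocation, the class of the column has at most $p-1$ rows, so by Lemma 1 the loss is at least $p\sqrt{1+1/(p-1)}$. Hence $\sigma_\circ>\sigma_\star$.

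## 6. Discussion and Concluding Remarks

The two-point theorem does not extend literally to any dimension $p\ge2$. On the line, a weighted median can always be taken at a data point. In higher dimensions, an object attracted by $p+1$ large groups can settle at a Weber point strictly between them, and Theorem 11 shows that these points can approximate any finite pattern.

The degeneracy observed in practice is nevertheless real. For arbitrary data, a drawing with $p+1$ points comes within an absolute factor of the minimum. For indicator data satisfying (8), the set of solutions is the same whatever the associations between the variables. In that range the negative verdict of de Leeuw and Michailidis on WCA as a method of data analysis holds for the simultaneous $p$-dimensional problem as well.

We have not determined the best constant in Theorem 5. For fixed $p$ it lies between $\sqrt{2p/(p+1)}$ and $300$, and for $p=1$ the two-point theorem shows that the lower value is correct. Whether the lower value is correct for every $p$ remains open.
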